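# Verifying ReLU Networks: Enumerating the Linear Regions Is Optimal under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network can be verified by visiting each of its linear regions. With $d$ inputs and $L$ hidden layers of width $n$, there can be about $(n/d)^{dL}$ regions. Known lower bounds force the exponent of the running time to grow with $d$. They leave open how it depends on the depth, and whether the search can be sped up polynomially. We answer both questions under the Strong Exponential Time Hypothesis (SETH). We show that (i) the number of regions is the true cost of verification, up to a factor $1+o(1)$ in the exponent, whenever $n/d\to\infty$; (ii) for every fixed $d$ and $L$, the optimal exponent of $n$ is exactly $dL$ for verification, Lipschitz constants and explanations of classifiers; (iii) it is exactly $d(L-1)+1$ for equivalence checking and for Shapley values in regression; and (iv) for approximate verification, the optimal exponent of the inverse accuracy is $d$ under a Lipschitz bound and $d/2$ under a path-norm bound.

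## 1 Introduction

Neural network verification asks whether some input in a given box leads to an unwanted output. The problem is NP-complete [13, 20]. However, many networks that need to be verified, such as controllers, have only a few inputs. For these there is a simple algorithm: split the box into the regions on which the network is affine, and check each one. For fixed input dimension $d$ and depth $L$, a network of width $n$ has $O(n^{dL})$ regions, and this order is attained [17, 21].

The network itself has only $O(n^2)$ weights, so one may hope to do much better than visiting its regions. For one hidden layer, fixed-parameter tractability in $d$ was posed as an open problem at COLT 2025 [9]. Froese, Grillo, Hertrich and Stargalla [10] answered it negatively and excluded time $n^{o(d)}$ under the Exponential Time Hypothesis. This leaves a gap between $n^{\Omega(d)}$ and $n^{dL}$. To our knowledge, the optimal exponent was unknown even for one hidden layer.

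**Our contributions.** We close this gap under SETH. We give matching upper and lower bounds along three dimensions:

1. **The architecture.** The input dimension, the widths and the depth may each be fixed or growing.
2. **The query.** We treat verification, Lipschitz constants, equivalence, expectations and explanations.
3. **The accuracy.** We treat exact answers, and additive errors measured against the Lipschitz constant or the path norm.

**Key insights.**

- **Depth multiplies the input dimension.** One input and $k$ hidden layers have the same exponent as $k$ inputs and one hidden layer.
- **One hidden layer can check a formula with almost no overhead.** If assignments are encoded by residues, then $P^{1+o(1)}$ neurons count the falsified clauses at all $P^k$ points of a $k$-dimensional grid. This is what makes our exponents exact.
- **Some queries do not pay in full for the last layer.** For equivalence and expectations, the last layer costs a factor $n$ instead of $n^d$. Nothing more can be saved.
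- **The path norm gives a quadratic speedup.** Grid search is optimal under a Lipschitz bound, but its exponent can be halved under a path-norm bound.

Section 6 outlines the arguments. The appendix contains the complete proofs.

## 2 Preliminaries

**Complexity assumptions.** SETH [11] states that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$.

We also use the sparsification lemma [12]. For all $q$ and $\varepsilon>0$ there is a $c$ such that any $q$-CNF formula can be written as a disjunction of at most $2^{\varepsilon N}$ $q$-CNF formulas with at most $cN$ clauses each. The rewriting takes time $2^{\varepsilon N}\mathrm{poly}(N)$.

**Networks.** Let $\sigma(s)=\max(s,0)$, applied coordinatewise. A network with architecture $(d;n_1,\dots,n_L)$ is a function

$$f=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:[0,1]^d\to\mathbb R,$$

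where $A_l:\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$ is affine, $n_0=d$ and $n_{L+1}=1$. Its classifier is $\mathbf 1[f>0]$.

**Setting.** We write $W$ for the number of weights and biases. They are rationals with a common denominator. The parameter $B$ bounds the bit length of this denominator, the numerators and all other numbers in a query. Running times include reading the input, so they are at least $W$.

## 3 Dimensions of the Analysis

### 3.1 The architecture

Define

$$R=\prod_{l=1}^L (n_l/d)^d ,$$

and call $\min_l n_l/d$ the *expansion* of the architecture. If the expansion is at least one, the maximum number of linear regions lies between $2^{-dL}R$ and $e^{dL}R$ [17, 21]. It is therefore $R^{1+o(1)}$ as the expansion grows.

**Definition 1.** A family of architectures is *regular* if, given $N$, one can find in time $\mathrm{poly}(N)$ a member with $N\le\log_2R\le(1+o(1))N$.

Three examples with equal widths $n$ are:

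- fixed $d$ and $L$, with growing $n$;
- fixed $d$ and $n>d$, with growing $L$;
- fixed $L$ and $n/d>1$, with growing $d$.

### 3.2 The query

> **VERIFY.**
> **Input:** A network $f$.
> **Output:** *Yes* if $f(x)\le0$ for all $x\in[0,1]^d$, and *No* otherwise.

We also study the queries below. Numerical answers are required to within $2^{-B}$, and expectations are over the uniform distribution.

- **LIP:** the Lipschitz constant of $f$ with respect to $\ell_p$, for a fixed $p\in\{1,2,\infty\}$.
- **EQUIV:** whether two networks agree on $[0,1]^d$.
- **MEAN** and **VOL:** the values $\mathbb E f$ and $\Pr[f>0]$.
- **MSR** (minimum sufficient reason [1]): given $x$, a smallest set of coordinates whose values in $x$ force the predicted class.
- **SHAP-R** and **SHAP-C** [15]: given $x$, the Shapley values of the game $S\mapsto\mathbb E_z F(x_S,z_{\bar S})$. Here $F=f$ for regression and $F=\mathbf 1[f>0]$ for classification.

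### 3.3 The accuracy

> **APX-MAX.**
> **Input:** A network $f$ and $\delta>0$.
> **Output:** A number within $\delta$ of $\max f$.

We compare $\delta$ with one of two scales, and assume that $\delta$ is at most that scale. The first is a promised bound $\Lambda$ on the $\ell_\infty$-Lipschitz constant. The second is the path norm $\Pi$ [18]: the sum, over all paths from an input to the output, of the product of the absolute weights.

## 4 Main Complexity Results

Table 1 collects the bounds. The algorithms in its first and fourth rows are standard region enumeration and grid search.

**Table 1.** Running times, up to factors $\mathrm{poly}(B,\log W)$. Here $\varepsilon>0$ is arbitrary.

| Setting | Query | Achievable | Impossible under SETH |
|---|---|---|---|
| Regular family, expansion $\ge C(\varepsilon)$ | VERIFY | $R^{1+\varepsilon}\,\mathrm{poly}(W)$ | $R^{1-\varepsilon}$ |
| Fixed $d,L$; width $n$ | VERIFY, LIP, MSR, VOL, SHAP-C | $n^{dL}$ | $n^{dL-\varepsilon}$ |
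| Fixed $d,L$; width $n$ | EQUIV, MEAN, SHAP-R | $n^{d(L-1)+1}$ | $n^{d(L-1)+1-\varepsilon}$ |
| Fixed $d$; Lipschitz bound | APX-MAX | $(\Lambda/\delta)^{d}\,\mathrm{poly}(W)$ | $(\Lambda/\delta)^{d-\varepsilon}\,\mathrm{poly}(W)$ |
| Fixed $d$; path norm | APX-MAX | $(\Pi/\delta)^{d/2}\,\mathrm{poly}(W)$ | $(\Pi/\delta)^{d/2-\varepsilon}\,\mathrm{poly}(W)$ |

## 5 A Hierarchy of Exponents for ReLU Networks

### 5.1 The number of regions determines the cost of verification

Our main theorem covers shallow and deep networks, in low and high dimension.

**Theorem 1.** *Assume SETH. For every $\varepsilon>0$ there is a $C$ such that VERIFY cannot be solved in time $R^{1-\varepsilon}\mathrm{poly}(B)$ on any regular family of expansion at least $C$.*

*On every regular family with equal widths and $n/d\to\infty$, VERIFY can be solved in time $R^{1+\varepsilon}\mathrm{poly}(B)$ for every $\varepsilon>0$, and in time $R^{1-\varepsilon}\mathrm{poly}(B)$ for no $\varepsilon>0$.*

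### 5.2 The cost of the last layer depends on the query

For fixed $d$ and $L$, a query has *exponent* $\alpha$ if, on networks of width $n$, it can be solved in time $n^\alpha\mathrm{poly}(B,\log n)$ but not in time $n^{\alpha-\varepsilon}\mathrm{poly}(B)$ for any $\varepsilon>0$.

**Theorem 2.** *Assume SETH, and fix $d,L\ge1$. Then VERIFY, LIP, MSR, VOL and SHAP-C have exponent $dL$, while EQUIV, MEAN and SHAP-R have exponent $d(L-1)+1$.*

In particular, Shapley values for classification cost a factor $n^{d-1}$ more than for regression, at every depth.

### 5.3 The cost of accuracy depends on the normalization

**Theorem 3.** *Fix $d\ge1$. On networks of arbitrary depth, APX-MAX can be solved in time $(\Lambda/\delta)^d\mathrm{poly}(W,B)$ and in time $(\Pi/\delta)^{d/2}\mathrm{poly}(W,B)$. Under SETH, neither exponent can be lowered.*

## 6 Proof Outline

### 6.1 Algorithms

**Enumeration.** An exact exponent leaves no time to solve a linear program or evaluate the network in each region. We instead refine a dissection into simplices layer by layer, and update the affine pieces by partial sums. Equivalence and expectations allow us to stop one layer early.

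**Proposition 1.** *(a) If all $n_l\ge d$, VERIFY can be solved in time $e^{dL}R\,\mathrm{poly}(W,B)$. (b) For fixed $d$ and $L$, the upper bounds of Theorem 2 hold.*

**Approximation.** A network is a difference $g-h$ of convex functions whose Lipschitz constants are at most its path norm. It suffices to try $O((\Pi/\delta)^{d/2})$ supporting hyperplanes of $g$.

**Proposition 2.** *For fixed $d$, APX-MAX can be solved in time $(\Pi/\delta)^{d/2}\mathrm{poly}(W,B)$.*

### 6.2 Lower bounds

**Arbitrary architectures.** A layer of width $n_l$ can extract about $d\log_2(n_l/d)$ bits from the input. We must check a formula on these bits while giving up almost none of them.

If many layers share the work, we reserve a few of them to unpack and inspect clause counters. If one layer accounts for a large share of the bits, it must both choose and check. In that case we store the variables in residues modulo small primes. Each clause becomes a periodic function with a small period, and hence a short sum of *ridge functions* $h(a\cdot y)$ with small integer directions $a$.

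**Proposition 3.** *For all $q,c\ge1$ and $0<\eta<1$ there is a $C$ with the following property. Take an architecture of expansion at least $C$, and a $q$-CNF formula $\varphi$ with at most $(1-\eta)\log_2R$ variables and at most $c\log_2R$ clauses. In time $W\,\mathrm{poly}(\log R)$ one can build a network $f$ with this architecture and $B=\mathrm{poly}(\log R)$, such that $\max f=1$ if $\varphi$ is satisfiable and $\max f\le0$ otherwise.*

**Fixed dimension and depth.** Three variants of the residue construction handle the other queries.

**Proposition 4.** *Fix $d,L,q$. From a $q$-CNF formula $\varphi$ on $N$ variables one can build each of the following networks, with $d$ inputs, $L$ hidden layers and $B=\mathrm{poly}(N)$, in time $W\,\mathrm{poly}(N)$.*

*(a) A network of width $2^{N/(dL)+o(N)}$ whose maximum is one minus the least number of clauses falsified by an assignment. Its Lipschitz constant is at most $2^{N/d+o(N)}$, and its path norm is at most $2^{2N/d+o(N)}$.*

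*(b) A network of width $2^{N/(dL)+o(N)}$, together with a number $\tau$. Its Lipschitz constant is at least $\tau$ if $\varphi$ is satisfiable, and at most $\tau-1$ otherwise.*

*(c) If $L\ge2$, a nonnegative network of width $2^{N/(d(L-1)+1)+o(N)}$. Its maximum is at least $1$ if $\varphi$ is satisfiable, and it is identically zero otherwise.*

**Depth as a parameter.** The dependence on depth is also visible without SETH.

**Proposition 5.** *For $d=1$, deciding whether $\max f>0$ is W[1]-hard with respect to $L$.*

## 7 Practical Implications

Low input dimension helps a complete verifier only when the network is also shallow. No improvement in branching, bound propagation or cutting planes can lower the worst-case exponent unless SETH fails.

Our algorithms point to two savings that are available. Explaining the score instead of the predicted class removes a factor $n^{d-1}$. Controlling the path norm during training allows approximate verification with half the exponent of grid search.

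## 8 Related Work

The closest work is that of Froese et al. [10], who prove W[1]-hardness in $d$ and $n^{\Omega(d)}$ lower bounds for verification and Lipschitz constants. Their reduction starts from the clique problem and spends neurons on every edge. The $k$-cliques of a graph with $m$ edges can be listed in time $O(m^{k/2})$, so that route cannot give an exponent much above $d/2$. Proposition 5 uses their encoding of edges by Sidon sets.

Bassan, Moshkovitz and Katz [3] unfold one scalar input into many Boolean variables in their hardness results for neural additive models. Bournez et al. [4] prove NP-completeness on an interval at width four. In both works the depth grows with the formula. We use the same principle, and account for the number of variables that each layer supplies. The underlying folding and bit-extraction constructions come from [2, 17, 23].

Encoding assignments by residues goes back to Stockmeyer and Meyer [22]. Williams [24] and Chen [6] use the Chinese remainder theorem to lower the dimension in SETH-based reductions. Our ridge decomposition is a form of inversion of the finite Radon transform [16]. Packing clause counters into integers is the standard device from reductions to Subset Sum.

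Lemma 4 is a variant of the classical construction of hyperplane arrangements [8]. Proposition 2 combines the convex decomposition of ReLU networks [25], the approximation of convex bodies in [5, 7], and one step of the difference-of-convex algorithm [19].

## 9 Limitations and Future Work

Our lower bounds are conditional and concern worst-case weights. For VERIFY at fixed $d$ and $L$, Proposition 4(a) shows that it would also suffice to assume that Max-3-SAT needs time $2^{N-o(N)}$.

Theorem 1 requires large expansion, and we do not determine the optimal running time when the width is close to the input dimension. At unbounded depth, our weights have $\mathrm{poly}(\log R)$ bits. If, in addition, the widths are very unequal, the factor $\mathrm{poly}(W)$ in Proposition 1(a) need not be negligible. It also remains open whether the exponents persist when the weights are randomly perturbed.

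## 10 Conclusion

Under SETH, verifying a wide ReLU network costs as much as listing the largest number of linear regions that its architecture allows. At fixed dimension and depth, the exponent is $dL$. It drops to $d(L-1)+1$ for equivalence and expectations. For approximate answers, the exponent of the inverse accuracy is $d$ or $d/2$, according to the normalization.

# Appendix

Appendix A develops the building blocks of the reductions. Appendices B–F prove Propositions 1–5. Appendix G derives the theorems.

## A Building Blocks

A quantity is *available after layer $l$* if it is an affine function of the outputs of that layer, where layer $0$ is the input. Two neurons carry an available quantity through the next layer, and one suffices if it is nonnegative. Unused neurons get zero weights.

**Lookups.** Suppose that $s\ge0$ is available, and choose knots $0=s_0<\dots<s_{m-1}$. Every continuous piecewise affine function $g$ with breakpoints among these knots satisfies

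$$g(s)=g(0)+\sum_j\Delta_j\,\sigma(s-s_j),$$

where $\Delta_0$ is its initial slope and $\Delta_j$ is its change of slope at $s_j$. Thus the same $m$ neurons make all such functions of $s$ available after the next layer.

**Unfolding.** For an integer $P\ge2$, cut $[0,1]$ into $2P-1$ equal intervals $I_0,\dots,I_{2P-2}$. Define two continuous functions as follows.

- On $I_{2j}$, $\mathrm{dig}_P$ equals $j$. The function $\mathrm{fold}_P$ runs affinely from $0$ to $1$ if $j$ is even, and from $1$ to $0$ if $j$ is odd.
- On $I_{2j+1}$, $\mathrm{dig}_P$ runs affinely from $j$ to $j+1$, and $\mathrm{fold}_P$ is constant.

Both are combinations of the neurons $\sigma((2P-1)t-j)$, for $0\le j\le 2P-2$, with coefficients in $\{0,\pm1\}$. Given bases $P_1,\dots,P_h$, set

$$t_{i,0}=x_i,\qquad y_{i,l}=\mathrm{dig}_{P_l}(t_{i,l-1}),\qquad t_{i,l}=\mathrm{fold}_{P_l}(t_{i,l-1}).\tag{1}$$

**Lemma 1.** *For any integers $0\le j_{i,l}<P_l$, there is a box in $[0,1]^d$ on which $y_{i,l}=j_{i,l}$ for all $i,l$, and which the map $x\mapsto(t_{i,h})_i$ sends affinely onto $[0,1]^d$.*

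*Proof.* The function $\mathrm{fold}_P$ maps $I_{2j}$ affinely onto $[0,1]$, and $\mathrm{dig}_P=j$ there. Apply this in each coordinate and use induction on $h$. ∎

**Clauses as ridge functions.** Fix $q$. For a sufficiently large integer $\beta$, put

$$b=\lceil2\log_2\beta\rceil,\qquad H=(q+1)(4\beta^2)^{q(q+1)}.$$

Let $\Omega=\prod_{i=1}^k[0,2^{\omega_i}-1]$, with integers $1\le\omega_i\le\beta$. Its *capacity* is

$$\sum_{i=1}^k b\left\lfloor\frac{\omega_i}{b+1}\right\rfloor\ \ge\ \frac b{b+1}\sum_i\omega_i-kb.\tag{2}$$

For a clause $\gamma$, let $\mathrm{fal}_\gamma(u)$ be $1$ if the assignment $u$ falsifies $\gamma$, and $0$ otherwise.

**Lemma 2.** *If $N$ is at most the capacity of $\Omega$, there is a surjection $\mathrm{dec}:\Omega\cap\mathbb Z^k\to\{0,1\}^N$ with the following property. For every clause $\gamma$ with at most $q$ literals and every $y\in\Omega\cap\mathbb Z^k$,*

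$$\mathrm{fal}_\gamma(\mathrm{dec}(y))=\sum_{a\in\mathcal A_\gamma}h_{\gamma,a}(a\cdot y).$$

*Here $|\mathcal A_\gamma|\le H$ and $h_{\gamma,a}:\mathbb Z\to[-1,1]$. Each $a$ is a nonnegative integer vector with $a_1\ge1$ and $\|a\|_1\le H$. The values of the functions $h_{\gamma,a}$ have a common denominator of $O(\beta)$ bits, and can be computed in time $\mathrm{poly}(\beta,k)$ on arguments of $O(\beta)$ bits.*

*Proof.* Let $m=\lfloor\beta/(b+1)\rfloor$. Since $2^b\ge\beta^2$, the prime number theorem gives distinct primes $p_1,\dots,p_m$ in $[2^b,2^{b+1})$.

For each coordinate $i$ and each $j\le\lfloor\omega_i/(b+1)\rfloor$, take the $b$ lowest bits of $y_i\bmod p_j$. Let $\mathrm{dec}(y)$ consist of the first $N$ of these bits. The primes used for coordinate $i$ have product at most $2^{\omega_i}$, so the Chinese remainder theorem shows that $\mathrm{dec}$ is onto.

Fix $\gamma$. Let $Q$ be the product of the distinct primes used by its variables. Let $I$ consist of the coordinates used by its variables, together with coordinate $1$. Then $Q\le(4\beta^2)^q$ and $|I|\le q+1$. Moreover, $\mathrm{fal}_\gamma(\mathrm{dec}(y))=g(y_I\bmod Q)$ for some $\{0,1\}$-valued function $g$.

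Define

$$\kappa(s)=\prod_{p\mid Q}\kappa_p(s),\qquad \kappa_p(s)=\begin{cases}1&\text{if }p\mid s,\\-1/(p-1)&\text{otherwise.}\end{cases}$$

Let $a$ be uniform on $\mathcal A_\gamma=\{1,\dots,Q\}^I$, extended by zeros outside $I$, and let $v\in\mathbb Z^I$. The residues $a\cdot v\bmod p$ are independent for different primes $p\mid Q$. If $v\equiv0\pmod p$, then $\kappa_p(a\cdot v)=1$. Otherwise the residue is uniform, and $\kappa_p(a\cdot v)$ has mean zero. Hence

$$\mathbb E_a\,\kappa(a\cdot v)=\mathbf 1[v\equiv0 \bmod Q].$$

Apply this identity to $v=y_I-r$, multiply by $g(r)$, and sum over $r\in\{0,\dots,Q-1\}^I$. This gives the decomposition, with

$$h_{\gamma,a}(s)=Q^{-|I|}\sum_r g(r)\,\kappa(s-a\cdot r).$$

This is an average of $\mathrm{poly}(\beta)$ numbers in $[-1,1]$. Its denominator divides $\prod_jp_j^{q+1}(p_j-1)$, which is at most $2^{(q+2)\beta}$. Finally, $|\mathcal A_\gamma|\le Q^{q+1}\le H$ and $\|a\|_1\le(q+1)Q\le H$. ∎

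Write $\lfloor y\rceil$ for a nearest integer point to $y$.

**Lemma 3.** *Suppose that $y\in\Omega$ is available, and that $M$ clauses as in Lemma 2 are given. One layer of at most $(MH^2+2k)2^\beta$ neurons makes available, for every clause $\gamma$, a quantity*

$$V_\gamma(y)\ge\mathrm{fal}_\gamma(\mathrm{dec}(\lfloor y\rceil)),$$

*with equality at integer points. Each $V_\gamma$ is $4H^2$-Lipschitz with respect to $\ell_1$.*

*Proof.* Let $\tilde h_{\gamma,a}$ interpolate $h_{\gamma,a}$ linearly, and set

$$V_\gamma(y)=\sum_{a\in\mathcal A_\gamma}\tilde h_{\gamma,a}(a\cdot y)+2H^2\sum_i\mathrm{dist}(y_i,\mathbb Z).$$

Each $\tilde h_{\gamma,a}$ is $2$-Lipschitz, so the first sum is $2H^2$-Lipschitz with respect to $\ell_1$. The second term therefore compensates for any decrease of the first sum between $\lfloor y\rceil$ and $y$.

Since $0\le a\cdot y\le H2^\beta$, each ridge function needs at most $H2^\beta$ knots. Each distance function needs at most $2\cdot2^\beta$ knots. ∎

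## B Proof of Proposition 1

**Part (a).** Process the neurons layer by layer, maintaining a full-dimensional polytope on which all earlier neurons are affine. Branch when the next pre-activation takes both strict signs on the polytope, which two linear programs can test.

Layer $l$ splits each polytope into at most $\sum_{j\le d}\binom{n_l}j\le(en_l/d)^d$ cells. There are thus at most $e^{dL}R$ leaves. At each leaf, one more linear program maximizes $f$.

**Part (b).** We use the following lemma. A *dissection* is a covering by full-dimensional simplices with disjoint interiors.

**Lemma 4.** *Fix $d\ge1$. Let $\Delta$ be a $d$-dimensional polytope with $O(1)$ facets, let $s_1,\dots,s_m$ be affine functions, and let $v_1,\dots,v_m\in\mathbb Q^{m'}$. In $O(m^d(m'+\log m))$ arithmetic operations one can compute:*

- *a dissection of $\Delta$ into $O(m^d)$ simplices, such that each $s_j$ has constant sign in the interior of each simplex;*
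- *for each simplex, the sum of those $v_j$ with $s_j>0$ in its interior.*

*Proof.* For $d=1$, sort the zeros and keep a running sum.

Let $d\ge2$. The zero sets of the nonconstant $s_j$ cut $\Delta$ into convex cells. Append the coefficient vector of $s_j$ to $v_j$. The sum for a cell then includes the affine piece of $F=\sum_j\sigma(s_j)$ on that cell.

This piece identifies the cell. Indeed, if two cells had the same piece, convexity would make $F$ affine on a segment joining their interiors. Every convex summand of $F$ would then be affine on that segment, although some $s_j$ changes sign along it.

Consider each distinct hyperplane $h$ that supports a facet of $\Delta$, or that is a zero set meeting the interior of $\Delta$. Recurse on $\Delta\cap h$. On each side of $h$ that meets $\Delta$, every resulting $(d-1)$-simplex borders one cell. To obtain that cell's sum, add the vectors $v_j$ of the functions that vanish on $h$ and are positive on that side. These corrections are computed once per hyperplane, in $O(mm')$ operations.

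Sort by the affine piece of $F$ to group the $(d-1)$-simplices by cell. Each group dissects the boundary of its cell. Choose a vertex from the group, form the cones from it over all members, and discard the flat cones. The remaining cones dissect the cell.

There are $O(m)$ recursive calls, so the bounds follow by induction. ∎

Start with the cube, and apply Lemma 4 to every current polytope for $l=1,\dots,L$. The functions $s_j$ are the pre-activations of layer $l$. The vector $v_j$ lists the coefficients of $s_j$, multiplied by each outgoing weight of neuron $j$. Adding the biases to the resulting sums gives the pre-activations of layer $l+1$.

Round $l$ produces $O(n^{dl})$ simplices. It costs $O(n^{dl+1})$ operations for $l<L$, and $O(n^{dL}\log n)$ operations for $l=L$.

All numbers have $O(B+\log n)$ bits. For the affine pieces, this follows from the common denominator. The bit length of the vertices grows by a constant factor in each of the constantly many rounds.

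*The first group of queries.* After round $L$, we know $f$ as an affine function on each simplex. Its extreme values, its gradient and the volume of its positive part then take $O(1)$ operations per simplex. Before summing volumes, we round each to $B+O(\log n)$ binary places. This solves VERIFY, LIP and VOL. For MSR and SHAP-C, repeat the computation for each of the $2^d$ sets of fixed coordinates.

*The second group of queries.* Stop after round $L-1$. On each remaining polytope,

$$f=c_0+\sum_{j\le n}c_j\sigma(s_j)$$

with affine $s_j$. Each term can be integrated in $O(1)$ operations. Rounding and summing as above solves MEAN, and hence SHAP-R.

For EQUIV, apply the same procedure to the difference of the two networks, which has width $2n$. Absorb the terms that are affine on the polytope into one affine function. Normalize the other terms using positive homogeneity and $\sigma(-s)=\sigma(s)-s$, and merge those with the same zero set by sorting.

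A nonzero merged coefficient creates a kink at a generic point of its hyperplane inside the polytope. So the difference vanishes on the polytope exactly when all merged coefficients and the affine part are zero. This test takes $O(n\log n)$ operations per polytope. ∎

## C Proof of Proposition 2

Rescale $f$ and $\delta$ so that $\Pi=1$. Starting from $x_i=x_i-0$, write every quantity in the network as a difference of convex functions on $\mathbb R^d$, using

$$\sigma(g-h)=\max(g,h)-h,$$

$$\sum_jw_j(g_j-h_j)=\sum_j(w_j^+g_j+w_j^-h_j)-\sum_j(w_j^-g_j+w_j^+h_j).$$

Here $w^\pm=\max(\pm w,0)$, and biases are added to the first part.

By induction, the $\ell_\infty$-Lipschitz constants of both parts are at most the path norm up to that quantity. Thus $f=g-h$, where $g$ and $h$ are convex and $1$-Lipschitz. Both are built from affine functions by maxima and nonnegative combinations. Their epigraphs therefore have linear descriptions of polynomial size, with auxiliary variables.

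**The algorithm.** Take the grid in $[-1,2]^d$ with spacing $1/\lceil\sqrt{d/\delta}\rceil$. It has $O(\delta^{-d/2})$ points. For each grid point $z$:

1. Compute $p=\arg\min_{u\in\mathbb R^d}\big(g(u)+\tfrac12\|u-z\|_2^2\big)$, and set $s=z-p$. Then $s$ is a subgradient of $g$ at $p$.
2. Find $x\in[0,1]^d$ maximizing $s\cdot x-h(x)$.

Return the largest value $f(x)$ found. Step 1 is a convex quadratic program, which can be solved exactly in polynomial time [14]. Step 2 is a linear program.

**Correctness.** Let $x^*$ maximize $f$, and let $s^*$ be a subgradient of $g$ at $x^*$. Then $z^*=x^*+s^*$ lies in $[-1,2]^d$, so some grid point satisfies $\|z^*-z\|_2^2\le\delta$. For this point,

$$
\begin{aligned}
f(x)&\ge g(p)+s\cdot(x-p)-h(x)\\
&\ge g(p)+s\cdot(x^*-p)-h(x^*)\\
&\ge f(x^*)-(s^*-s)\cdot(x^*-p)\\
&\ge f(x^*)-\tfrac14\|z^*-z\|_2^2\ \ge\ f(x^*)-\delta .
\end{aligned}
$$

The first and third lines use the two subgradient inequalities, and the second uses the choice of $x$. The fourth uses $u\cdot v\le\|u+v\|_2^2/4$. ∎

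## D Proof of Proposition 3

We first show how to extract many bits while storing only a few numbers.

**Lemma 5.** *Let $\beta_1,\dots,\beta_h\ge1$ be integers and $N_0=d\sum_l\beta_l$. Let $A:\mathbb R^{N_0}\to\mathbb R^w$ be an affine map with integer coefficients. There are $h$ layers, of widths at most $4d2^{\beta_l}+2w+1$, after which quantities $z\in A([0,1]^{N_0})$, $t\in[0,1]^d$ and $\pi\ge0$ are available, such that:*

*(i) for every $u\in\{0,1\}^{N_0}$ and $t^*\in[0,1]^d$, some input gives $(z,t,\pi)=(A(u),t^*,0)$;*

*(ii) for every input, some $u\in\{0,1\}^{N_0}$ satisfies $\|z-A(u)\|_1\le\pi$.*

*Proof.* Use (1) with $P_l=2^{\beta_l}$, and let $t=(t_{i,h})_i$. Interpolate linearly between the binary expansions of consecutive integers. Let $\tilde u\in[0,1]^{N_0}$ be the concatenation of the interpolated expansions of all $y_{i,l}$. Set

$$z=A(\tilde u),\qquad\pi=D\sum_{i,l}\mathrm{dist}(y_{i,l},\mathbb Z),$$

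where $D$ is the sum of the absolute values of the coefficients of $A$.

Up to constants, both are sums of piecewise affine functions of the individual $t_{i,l-1}$, with knots at multiples of $1/(4P_l-2)$. Layer $l$ performs these $d$ lookups, and carries the earlier partial sums with $2w+1$ neurons.

Property (i) follows from Lemma 1. For (ii), round every $y_{i,l}$ to a nearest integer. ∎

**Allocating the layers.** Put $\theta=\eta/3$, $\lambda_l=\log_2(n_l/d)$ and $\lambda=\sum_l\lambda_l$. Then $\log_2R=d\lambda$. The formula has at most $(1-3\theta)d\lambda$ variables and $M\le cd\lambda$ clauses. Throughout, $C$ is sufficiently large in terms of $q,c,\theta$.

Let $s$ be the largest index with $\sum_{l\ge s}\lambda_l\ge\theta\lambda$. Then $\sum_{l>s}\lambda_l<\theta\lambda$.

We apply Lemma 5 to layers $1,\dots,s-1$ with $\beta_l=\lfloor\lambda_l\rfloor-3$, so that

$$N_0\ge(1-\theta)\,d\sum_{l<s}\lambda_l.\tag{3}$$

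The lookups occupy at most half of each layer. Below, $w/d$ is bounded in terms of $q,c,\theta$, so the other $2w+1$ neurons also fit.

**Case 1: $\lambda_s\ge\theta\lambda$.** Let $\beta=\lceil(1-\theta)\lambda_s\rceil$. Let $A$ divide the $N_0$ bits into $w=\lceil N_0/\beta\rceil\le2d/\theta$ groups of at most $\beta$ bits, and read each group as a binary number.

The vector $y=(z,(2^\beta-1)t)$ lies in a box $\Omega$ of the form in Appendix A, of dimension $k=w+d\le3d/\theta$. By Lemma 5(i), it attains every integer point of $\Omega$.

By (3), $\sum_i\omega_i=N_0+d\beta\ge(1-\theta)^2d\lambda$. As $C$ grows, $b$ and $\lambda$ tend to infinity, and $b=O(\log\lambda)$. So (2) shows that the capacity is at least

$$\frac b{b+1}(1-\theta)^2d\lambda-\frac{3db}\theta\ \ge\ (1-3\theta)d\lambda .$$

We can therefore apply Lemma 3 in layer $s$. Since $M\le cd\lambda_s/\theta$, the number of neurons it uses is

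$$(MH^2+2k)2^\beta\le d\,\lambda_s^{O(1)}\,2^{(1-\theta)\lambda_s}\le n_s .$$

Carry $\sum_\gamma V_\gamma$ through the remaining layers, and output $f=1-\sum_\gamma V_\gamma$. By Lemma 3 and the surjectivity of $\mathrm{dec}$, the maximum of $f$ is one minus the least number of falsified clauses.

**Case 2: $\lambda_s<\theta\lambda$.** Now $\sum_{l<s}\lambda_l\ge(1-2\theta)\lambda$. By (3), $N_0\ge(1-3\theta)d\lambda$, so the bits $u$ suffice for all variables. Set

$$K=q+1,\qquad e_l=\left\lfloor\frac{\lambda_l}{2\log_2K}\right\rfloor,\qquad E=\sum_{l\ge s}e_l,\qquad w=\left\lceil\frac{4cd\log_2K}\theta\right\rceil .$$

Since $e_l\ge\lambda_l/(4\log_2K)$, we have $wE\ge M$.

The number of true literals in a clause is an affine function of $u$ with values in $\{0,\dots,K-1\}$. Let $A(u)$ pack these counters into $w$ registers, each with $E$ digits in base $K$. Unused digits are set to $1$. Then $u$ satisfies $\varphi$ exactly when no digit of $A(u)$ is zero.

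Layer $l\ge s$ inspects and removes the top $e_l$ digits of every register. Suppose that a register $r\in[0,K^{E'}-1]$ has $E'$ digits left, and put $U=K^{E'-e_l}$. For $0\le m<K^{e_l}$ and $r\in[mU,mU+U-1]$, define

$$\mathrm{rest}(r)=r-mU,\qquad\mathrm{bad}(r)=\mathbf 1[\text{one of the }e_l\text{ digits of }m\text{ is zero}].$$

Interpolate linearly across the unit gaps between these intervals. Then $\mathrm{rest}$ takes values in $[0,U-1]$ and is $K^E$-Lipschitz. The function $\mathrm{bad}$ is nonnegative and $1$-Lipschitz.

The layer replaces $r$ by $\mathrm{rest}(r)$, adds $\mathrm{bad}(r)$ to a running total, and carries $\pi$. It needs at most

$$2wK^{e_l}+2\le2w2^{\lambda_l/2}+2\le n_l$$

neurons.

Let $T(z)\ge0$ be the final total. It is $LK^{EL}$-Lipschitz with respect to $\ell_1$. Moreover, $T(A(u))=0$ if $u$ satisfies $\varphi$, and $T(A(u))\ge1$ otherwise. Output

$$f=1-T(z)-LK^{EL}\pi .$$

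By Lemma 5(ii), every input has $f\le1-T(A(u))$ for some $u$. By Lemma 5(i), each of these values is attained. This gives the required maximum.

**Size and time.** In both cases, each pre-activation combines $\mathrm{poly}(\log R)$ lookup functions. Their slopes can be computed in time $\mathrm{poly}(\log R)$, and have a common denominator of $O(\log R)$ bits. Hence $B=\mathrm{poly}(\log R)$, and each weight can be computed in time $\mathrm{poly}(\log R)$. ∎

## E Proof of Proposition 4

After removing duplicates, $\varphi$ has $M=\mathrm{poly}(N)$ clauses.

For $P\ge2$, apply (1) with $L-1$ bases equal to $P$, and append the coordinates $y_{i,L}=(P-1)t_{i,L-1}$. This defines a map

$$Y:[0,1]^d\to[0,P-1]^{dL}.$$

It is available after $L-1$ layers of width at most $d(2P+L)$. By Lemma 1, it attains every integer point.

**Part (a).** Let $k=dL$. Choose the least sufficiently large $\beta$ for which $[0,2^\beta-1]^k$ has capacity at least $N$, and put $P=2^\beta$. Then $\beta=N/k+o(N)$, and both $M$ and $H$ are $P^{o(1)}$. Define

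$$f(x)=1-\sum_\gamma V_\gamma(Y(x)).$$

By Lemma 3, this network has width $P^{1+o(1)}$ and the stated maximum.

The functions $\mathrm{dig}_P$ and $\mathrm{fold}_P$ are $2P$-Lipschitz. Hence $Y$ is $O(P^L)$-Lipschitz, and the Lipschitz constant of $f$ is at most $P^{L+o(1)}=2^{N/d+o(N)}$.

Each unfolding step multiplies the path norm by at most $(2P)^2$. So every coordinate of $Y$ has path norm $O(P^{2L-1})$. The last hidden layer has $P^{1+o(1)}$ neurons. Their coefficients on $Y$ and their outgoing weights are at most $P^{o(1)}$. Hence $\Pi\le P^{2L+o(1)}=2^{2N/d+o(N)}$.

**Part (b).** We place the clause count in a derivative. Keep the parameters of part (a), and index the coordinates of $Y$ so that $y_1=y_{1,L}$. Change this one coordinate to $y_1=Jt_{1,L-1}$, where the integer $J\ge P$ is chosen below.

Put $T=MH+1$ and $\xi=1/(8H)$. Define continuous piecewise affine functions on $[0,\infty)$, vanishing at $0$, by their derivatives:

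- $g_{\gamma,a}'(s)=-h_{\gamma,a}(\lfloor s\rceil)/a_1$ for $s<HP$, and $0$ afterwards.
- $\psi_1'(s)=1$ within distance $\xi$ of $\{0,\dots,P-1\}$, and $0$ elsewhere.
- For $2\le i\le k$, $\psi_i'(s)=1$ within distance $\xi$ of $\{0,\dots,2P\}$, and $0$ elsewhere.

Let $f=G\circ Y$, where

$$G(y)=T\psi_1(y_1)+T\sum_{i=2}^k\psi_i(y_1+y_i)+\sum_{\gamma,a}g_{\gamma,a}(a\cdot y).$$

One layer of width $P^{1+o(1)}$ computes $G$. The new denominators divide $8\cdot H!$, which has $\mathrm{poly}(N)$ bits.

Consider a point $y$ at which no argument is a knot. Suppose first that all $k$ derivatives $\psi_i'$ equal one. Then $y$ is within $\ell_\infty$-distance $2\xi$ of an integer point $y^*\in[0,P-1]^k$. In this case $|a\cdot(y-y^*)|\le1/4$, so

$$\partial_1G(y)=kT-\sum_\gamma\mathrm{fal}_\gamma(\mathrm{dec}(y^*))\in[0,kT].$$

Otherwise,

$$|\partial_1G(y)|\le(k-1)T+MH=kT-1.$$

Let $S=(2P-1)^{L-1}$. Almost everywhere, the derivative of $t_{1,L-1}$ in $x_1$ is $0$ or $\pm S$. Where it is $\pm S$, the other coordinates of $Y$ are locally independent of $x_1$. Every argument in $G$ has a positive coefficient on $y_1$, so it varies with $x_1$ there, and knots are met only on a null set. Thus, almost everywhere on this part of the cube,

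$$\partial f/\partial x_1=\pm JS\,\partial_1G(Y(x)).$$

Elsewhere, $|\partial f/\partial x_1|\le Z$, for an integer $Z=P^{O(1)}$ that does not depend on $J$. The other partial derivatives obey the same bound throughout the cube.

Take $J=\max(P,dZ+1)$ and $\tau=JSkT$. The Lipschitz constant is the essential supremum of the dual norm of $\nabla f$.

- If $\varphi$ is unsatisfiable, it is at most $JS(kT-1)+dZ\le\tau-1$.
- Suppose that $\mathrm{dec}(y^*)$ satisfies $\varphi$. Inside the corresponding box of Lemma 1, a set of positive measure has $\|Y(x)-y^*\|_\infty<\xi/2$. There $|\partial f/\partial x_1|=\tau$.

**Part (c).** Let $k=d(L-1)$. Set aside a set $U$ of $\lfloor N/(k+1)\rfloor$ variables. For each clause $\gamma$, let $\gamma'$ be the possibly empty clause obtained by deleting the literals on $U$.

Encode the other variables in $k$ coordinates, with $\beta=N/(k+1)+o(N)$. As in part (a), all $V_{\gamma'}$ are available after $L-1$ layers. The last hidden layer has one neuron for each assignment $u$ to $U$:

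$$f=\sum_{u\in\{0,1\}^U}\sigma\Big(1-\sum_{\gamma\text{ not satisfied by }u}V_{\gamma'}\Big).$$

The width is $2^{N/(k+1)+o(N)}$. If $\varphi$ is unsatisfiable, every inner sum is at least one at every input, by Lemma 3, so $f\equiv0$. If $\varphi$ is satisfiable, some inner sum vanishes at some input, and $f\ge1$ there.

In all three parts, each weight can be computed in time $\mathrm{poly}(N)$, as in Appendix D. ∎

## F Proof of Proposition 5

We reduce from finding a clique of size $L$ in a graph on $\{1,\dots,\nu\}$. Give vertex $j$ the label $u_j=j+(2\nu+1)j^2$. The sum $u_i+u_j$ determines $i+j$ and $i^2+j^2$, and hence the multiset $\{i,j\}$.

On the integers, let $g$ be the indicator of the labels. Let $h$ be the indicator of the sums $u_i+u_j$ over edges $ij$. Interpolate both linearly. Take the map $Y=(y_1,\dots,y_L)$ of Appendix E with $d=1$ and $P=u_\nu+1$, and set

$$f=\sum_lg(y_l)+\sum_{l<l'}h(y_l+y_{l'})-L\sum_l\mathrm{dist}(y_l,\mathbb Z)-\binom{L+1}2+1.$$

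This network has $L$ hidden layers of width $O(L^2P)$.

The first two sums together are $L$-Lipschitz in $y$ with respect to $\ell_1$, so rounding $y$ cannot decrease the expression. At an integer point, its value is $1$ if the coordinates label a clique, and at most $0$ otherwise. Since $Y$ attains all integer points, $\max f>0$ exactly when the graph has a clique of size $L$. ∎

## G Proofs of the Theorems

Running times include reading the input. Hence, in each reduction below, building a network costs at most $\mathrm{poly}(N)$ times as much as running the assumed algorithm on it.

**Proof of Theorem 1.** We may assume that $\varepsilon<1$. By SETH, choose $q$ such that $q$-SAT has no algorithm running in time $O(2^{(1-\varepsilon/4)N})$. Let $c$ be the sparsification constant for $q$ and $\varepsilon/4$. Let $C$ be given by Proposition 3 for $q$, $c$ and $\eta=\varepsilon/4$.

Suppose that VERIFY takes time $R^{1-\varepsilon}\mathrm{poly}(B)$ on a regular family of expansion at least $C$. Given a formula on $N$ variables, choose a member with

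$$\frac N{1-\eta}\le\log_2R\le(1+o(1))\frac N{1-\eta}.$$

Sparsify the formula, and decide each resulting formula through Proposition 3. Since $(1-\varepsilon)/(1-\eta)\le1-3\varepsilon/4$, the total time is

$$2^{\varepsilon N/4}R^{1-\varepsilon}\mathrm{poly}(N)\le2^{(1-\varepsilon/2+o(1))N}.$$

This is a contradiction. The same argument applies for large $N$ when the expansion tends to infinity.

For the upper bound with equal widths, note that $e^{dL}\le R^{\varepsilon/2}$ once $n/d$ is large. Also $W\le((n/d)\,dL)^{O(1)}$, so the factor $\mathrm{poly}(W)$ is at most $R^{\varepsilon/2}$ once $dL$ exceeds a constant depending on $\varepsilon$. Proposition 1(a) covers these architectures. Proposition 1(b) covers the finitely many remaining pairs $(d,L)$. ∎

**Proof of Theorem 2.** The upper bounds are Proposition 1(b). For the lower bounds, we show that each query decides satisfiability on one of the networks of Proposition 4. The networks in parts (a) and (c) are $n^{O(1)}$-Lipschitz, and we may pad $B$ to any value $\mathrm{poly}(N)$.

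- VERIFY uses part (a), and LIP uses part (b).
- For MSR, use part (a) with $x=0$. If $f(0)>0$, the formula is satisfiable. Otherwise, the empty set is sufficient exactly when the formula is unsatisfiable.
- For VOL, use part (a). The volume is zero for unsatisfiable formulas and at least $n^{-O(1)}$ for satisfiable ones.
- For EQUIV, compare the network of part (c) with the zero network.
- For MEAN, use part (c). The mean is zero for unsatisfiable formulas and at least $n^{-O(1)}$ for satisfiable ones.
- The Shapley values sum to $F(x)-\mathbb EF$. Hence SHAP-C yields VOL, and SHAP-R yields MEAN.

Let $\alpha$ be the claimed exponent. In each case $n=2^{N/\alpha+o(N)}$. An algorithm running in time $n^{\alpha-\varepsilon}\mathrm{poly}(B)$ would therefore solve $q$-SAT in time $2^{(1-\varepsilon/\alpha+o(1))N}$ for every $q$, contradicting SETH.

When $L=1$, the second group has $\alpha=1$, and the lower bound is the time needed to read the input. ∎

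**Proof of Theorem 3.** Evaluating $f$ on a grid of spacing at most $\delta/\Lambda$ gives the first upper bound. Proposition 2 gives the second.

Suppose that APX-MAX takes time $(\Lambda/\delta)^{d-\varepsilon}(WB)^c$ or $(\Pi/\delta)^{d/2-\varepsilon}(WB)^c$, where we may assume $0<\varepsilon<1/2$. Fix $L\ge(2c+1)/\varepsilon$, and apply the algorithm with $\delta=1/3$ to the network of Proposition 4(a). Its answer decides satisfiability.

That network has $P^{dL}=2^{N+o(N)}$, and

$$W\le P^{2+o(1)},\qquad\Lambda\le P^{L+o(1)},\qquad\Pi\le P^{2L+o(1)}.$$

In either case the running time is at most

$$P^{dL-\varepsilon L+2c+o(1)}\le2^{(1-1/(dL)+o(1))N}.$$

Since $L$ does not depend on $q$, this contradicts SETH. ∎
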